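\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{When Shifted Order Statistics Fail to Characterize the Exponential Distribution: Analytic Exceptions and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identity $X_{(k-j;n)}+\sum_{i=1}^j X_{0i}/(n-k+i)\overset{d}{=}X_{(k;n)}$, in which the shifts $X_{0i}$ are independent copies of the parent variable. For $j=1$ and $2\le k\le n$, we prove that it characterizes the exponential distribution among entire densities positive at the origin if and only if $n\ne 2k-1$ and $(n-k+1)^2\ne k(k+1)/2$. The exceptional cases disprove a characterization stated by Milo\v{s}evi\'c and Obradovi\'c. For arbitrary $j\le k$ and $2\le k<n$, we classify the continuous solutions whose average hazard rate has a finite positive limit at zero and a finite limit at infinity. According to the sign of an explicit constant, either all of them are exponential, or there is exactly one for every pair of positive limits.
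\end{abstract}

\section{Introduction}

Order statistics of an exponential sample are weighted sums of independent exponential variables. This fact, the Sukhatme--R\'enyi representation, implies that
\begin{equation}\label{id}
X_{(k-j;n)}+\sum_{i=1}^{j}\frac{X_{0i}}{n-k+i}\overset{d}{=}X_{(k;n)},\qquad 1\le j\le k\le n.
\end{equation}
Here $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are independent with a common distribution function $F$, and $X_{(0;n)}=0$. We call any $F$ satisfying \eqref{id} a \emph{solution}. The question is whether the exponential laws $\mathcal E(\lambda)$ are the only solutions.

For $j=k$, \citet{AR} showed that they are if \eqref{id} is required for every $k$. \citet{Huang} showed that one value of $k$ is in general not enough. A single identity must therefore be studied within some class of distributions. Since the work of \citet{AV}, the usual choice has been the class $\mathcal F$ of distribution functions with $F(0)=0$ whose density $f$ has $f(0)>0$ and is the sum of its Maclaurin series for all $x>0$. Such a density extends to an entire function.

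For analytic densities, \citet{YC} treated sample maxima, and \citet{MO} treated the case $j=k$. The latter paper also states the characterization for $j=1$ and all $1<k\le n$. This is Theorem 3.5 of the arXiv version, where the proof is omitted as analogous to an earlier one. Recently, \citet{ADMO} proved the characterization in $\mathcal F$ for $1\le j<k<(n+j)/2$. A different problem arises when the shifts are assumed to be exponential; see \citet{ANY}.

These analytic proofs determine the derivatives $f^{(p)}(0)$ one at a time. In \citet{ADMO}, the $p$th step requires division by a multiple of
\begin{equation}\label{chi}
\chi(p)=\sum_{i=1}^{j}\left[(n-k+i)^p-\binom{k-j+i-1+p}{k-j+i-1}\right],
\end{equation}
and the restriction on $k$ makes this number positive. The authors remark that it suffices to have $\chi(p)\neq0$ for all positive integers $p$. When $\chi$ vanishes, the method gives no answer. A free Maclaurin coefficient does not by itself yield a counterexample, since the resulting series need not be a probability density.

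Our first theorem settles the problem in $\mathcal F$ for a single shift.

\begin{theorem}\label{th1}
Let $2\le k\le n$. The identity
\begin{equation}\label{id1}
X_{(k-1;n)}+\frac{X_0}{n-k+1}\overset{d}{=}X_{(k;n)}
\end{equation}
has a non-exponential solution in $\mathcal F$ if and only if
\[
\text{\rm(i)}\quad n=2k-1,\qquad\text{or}\qquad\text{\rm(ii)}\quad (n-k+1)^2=\frac{k(k+1)}2 .
\]
Put $q=1$ in case {\rm(i)} and $q=2$ in case {\rm(ii)}. For every real $c$ sufficiently close to $0$, there is a solution in $\mathcal F$ whose hazard rate lies in $[1/2,3/2]$ on $[0,\infty)$ and equals $1+cx^q+O(x^{q+1})$ as $x\to0$.
\end{theorem}

Thus the statement for $j=1$ quoted above fails for the median of every sample of odd size $n\ge3$. The first instance is $X_{(1;3)}+X_0/2\overset{d}{=}X_{(2;3)}$. In particular, the strict inequality $k<(n+j)/2$ of \citet{ADMO} cannot be replaced by a weak one. Condition (ii) is the Pell equation for square triangular numbers, and gives the further exceptions $(k,n)=(8,13),(49,83),(288,491),\dots$

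Our second theorem allows any number of shifts and does not assume analyticity. Write $S=1-F$ and $\Lambda=-\log S$. Let $\mathcal R$ be the class of continuous distribution functions with $F(0)=0$ for which the limits
\[
\lambda_0=\lim_{x\downarrow0}\frac{\Lambda(x)}x\in(0,\infty),\qquad
\lambda_\infty=\lim_{x\to\infty}\frac{\Lambda(x)}x\in[0,\infty)
\]
exist. This class contains, for instance, every distribution on $(0,\infty)$ with a bounded decreasing hazard rate. With $H_l=\sum_{i=1}^l1/i$ and $H_0=0$, define
\begin{equation}\label{Delta}
\Delta=\sum_{i=1}^{j}\bigl[\log(n-k+i)-H_{k-j+i-1}\bigr].
\end{equation}
If \eqref{chi} is read as a function of a real variable, then $\Delta=\chi'(0)$.

\begin{theorem}\label{th2}
Let $2\le k<n$ and $1\le j\le k$. Then $\Delta\neq0$, and the following holds.
\begin{enumerate}
\item[\rm(a)] If $\Delta>0$, every solution of \eqref{id} in $\mathcal R$ is exponential.
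\item[\rm(b)] If $\Delta<0$, the map $F\mapsto(\lambda_0,\lambda_\infty)$ is a bijection from the set of solutions in $\mathcal R$ onto $(0,\infty)^2$. A solution in $\mathcal R$ is exponential exactly when $\lambda_0=\lambda_\infty$. Each of these solutions has a hazard rate bounded by $\max(\lambda_0,\lambda_\infty)$ and satisfies $\Lambda(x)=\lambda_\infty x+O(1)$.
\end{enumerate}
\end{theorem}

For $j=1$ and $2\le k<n$, the characterization therefore holds in $\mathcal R$ exactly when $n-k+1>e^{H_{k-1}}$. For large $n$, the transition occurs at $k/n\approx 1/(1+e^\gamma)\approx0.36$, where $\gamma$ is Euler's constant. This lies inside the range covered in $\mathcal F$ by \citet{ADMO}. For example, $X_{(2;6)}+X_0/4\overset{d}{=}X_{(3;6)}$ characterizes the exponential law in $\mathcal F$ but not in $\mathcal R$. The full Sukhatme--R\'enyi identity ($j=k$) characterizes it in $\mathcal R$ whenever $2\le k<n\le6$, but not for $(k,n)=(6,7)$.

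The two theorems are proved in Sections \ref{s2} and \ref{s3}, which are independent of each other. Section \ref{s4} discusses goodness-of-fit testing and the cases left open.

\section{Proof of Theorem \ref{th1}}\label{s2}

In this section $a=k-1\geq1$ and $m=n-k+1$, so that
\[
\chi(p)=m^p-\binom{a+p}{a}.
\]
We first find the positive integer zeros of $\chi$. We then turn \eqref{id1} into an equation for the hazard rate in a space of bounded holomorphic functions. Their domain contains the whole positive half-axis, which will ensure that the solutions are probability distributions.

\subsection{Preliminaries}

Besides the Fredholm alternative and the implicit function theorem in Banach spaces, we need one result from number theory.

\begin{lemma}[\citealp{Erdos,Gyory}]\label{EG}
Let $l\ge2$, $N\ge 2l$ and $p\ge3$ be integers. Then $\binom Nl$ is not the $p$th power of an integer.
\end{lemma}

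For continuous $F$, the law of $X_{(a;n)}$ is $\binom na S^m\,d(F^a)$, and
\[
\PP(X_{(a;n)}\le x<X_{(k;n)})=\binom naF(x)^aS(x)^m .
\]
Subtract $\PP(X_{(a;n)}>x)$ from the survival functions of both sides of \eqref{id1}. When $F(0)=0$, this shows that \eqref{id1} is equivalent to
\begin{equation}\label{inteq}
\int_0^x S(m(x-y))\,S(y)^m\,d(F^a)(y)=F(x)^aS(x)^m,\qquad x\ge0 .
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{zeros}
For a positive integer $p$, we have $\chi(p)=0$ if and only if either $p=1$ and {\rm(i)} holds, or $p=2$ and {\rm(ii)} holds. The two cases exclude each other, and each implies $m\ge2$.
\end{lemma}

\begin{proof}
We have $\chi(1)=m-k$ and $\chi(2)=m^2-k(k+1)/2$. These cannot both vanish, since $k\ge2$. As $\binom{a+p}a\ge2$, any zero requires $m\ge2$. Let $p\ge3$. If $a=1$, then $\binom{a+p}a=p+1<2^p\le m^p$. If $a\ge2$, apply Lemma \ref{EG} with $N=a+p$ and $l=\min(a,p)$.
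\end{proof}

Let $g$ be holomorphic near $0$, with $g(0)=0$. We regard $1+g$ as a hazard rate and put
\[
\Lambda(z)=z+\int_0^zg(y)\,dy,\qquad S=e^{-\Lambda},\qquad F=1-S,
\]
\[
K=S^m(F^a)',\qquad M=F^aS^m,\qquad U(z)=S(mz),\qquad J_g=K*U-M .
\]
Here $(u*v)(z)=\int_0^zu(y)v(z-y)\,dy$, integrated along the segment. Equation \eqref{inteq} says that $J_g=0$.

\begin{lemma}\label{first}
If $g(z)=cz^p+O(z^{p+1})$ with $p\ge1$, then
\[
J_g(z)=-\frac{cm\,\chi(p)}{(p+1)\binom{a+p+1}{a}}\,z^{a+p+1}+O(z^{a+p+2}).
\]
\end{lemma}

\begin{proof}
We can write
\[
J_g(z)=S(z)^m\int_0^z\left(e^{m\Lambda(z)-m\Lambda(y)-\Lambda(m(z-y))}-1\right)(F^a)'(y)\,dy .
\]
For $y=tz$ with $0\le t\le1$, the exponent is
\[
\frac{cm}{p+1}\left(1-t^{p+1}-m^p(1-t)^{p+1}\right)z^{p+1}+O(z^{p+2}).
\]
Also $(F^a)'(y)=ay^{a-1}(1+O(y))$. The claim follows from
\[
\int_0^1\left(1-t^{p+1}-m^p(1-t)^{p+1}\right)at^{a-1}\,dt
=\frac{p+1}{a+p+1}-\frac{m^p}{\binom{a+p+1}a}
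=-\frac{\chi(p)}{\binom{a+p+1}a}.\qedhere
\]
\end{proof}

For $t>0$, consider the parabolic domain
\[
\Omega_t=\{z\in\mathbb C:\ |z|-\re z<t\}=t\,\Omega_1 .
\]
It is convex and contains $[0,\infty)$. For fixed $s<t$ there is $b>0$ such that
\begin{equation}\label{dist}
\operatorname{dist}(z,\mathbb C\setminus\Omega_t)\ge b\,(1+|z|)^{1/2},\qquad z\in\Omega_s .
\end{equation}
To see this, note that $|\zeta^2|-\re\zeta^2=2(\operatorname{Im}\zeta)^2$. If $\zeta^2\in\Omega_s$ and $\xi^2\notin\Omega_t$, then both factors of $\xi^2-\zeta^2=(\xi-\zeta)(\xi+\zeta)$ have modulus at least $\sqrt{t/2}-\sqrt{s/2}$. One of them also has modulus at least $|\zeta|$.

Let $\mathcal B_p$ be the Banach space of bounded holomorphic functions on $\Omega_1$ that are $O(z^p)$ at the origin, with the supremum norm. Let $\mathcal X$ be the Banach space of holomorphic functions $u$ on $\Omega_{2/3}$ with
\[
\|u\|_{\mathcal X}=\sup_{z\ne0}\frac{|u(z)|}{\min(|z|,|z|^{-1/2})}<\infty .
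\]
Below, $C$ denotes constants that depend only on $k$ and $n$.

\begin{lemma}\label{reduce}
Let $m\ge2$. There is a holomorphic map $g\mapsto N_g$ from a ball around $0$ in $\mathcal B_1$ into $\mathcal X$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $N_0=0$, and the map commutes with the reflection $g(z)\mapsto\overline{g(\bar z)}$.
\item[\rm(b)] If $g(z)=cz^p+O(z^{p+1})$ with $p\geq1$, then
\[
g(mz)-g(z)-N_g(z)=c\chi(p)z^p+O(z^{p+1}).
\]
\item[\rm(c)] If $g(mz)-g(z)=N_g(z)$ on $\Omega_{1/m}$, then $J_g=0$ on $\Omega_{1/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=d/dz$ and
\[
P=\frac1{a!}\prod_{i=1}^a(D+m+i).
\]
Since $K(z)=az^{a-1}+O(z^a)$, differentiation of the convolution gives
\begin{equation}\label{PJ}
PJ_g=U+(PK)*U-PM\qquad\text{on }\Omega_{1/m}.
\end{equation}
We solve the Volterra equation on the right-hand side, treating $U$ as the unknown.

The function $K=a(1+g)S^{m+1}(1-S)^{a-1}$ is a linear combination of the functions $(1+g)S^l$ with $m<l\le m+a$. The function $M-S^m$ is a linear combination of the powers $S^l$ with the same $l$. For holomorphic $u$,
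\[
P(uS^l)=\frac{S^l}{a!}\prod_{i=1}^a(D-lg+m+i-l)\,u .
\]
When $g=0$ and $u=1$, this equals $S^m$ for $l=m$ and vanishes for $m<l\le m+a$. Hence
\[
PK=S^{m+1}\Pi_1,\qquad PM=S^m(1+\Pi_2),
\]
where $\Pi_1,\Pi_2$ are real polynomials in $S,g,g',\dots,g^{(a)}$, and every monomial contains $g$ or one of its derivatives.

Assume $\|g\|<1/(4m+2)$. Then $|S|\le e$ on $\Omega_1$. By \eqref{dist} and Cauchy's estimates, $|\Pi_1|,|\Pi_2|\le C\|g\|$ on $\Omega_{3/4}$. For $z\in\Omega_1$ and $y$ on the segment $[0,z]$,
\[
\left|\frac{S(y)^{m+1}S(z-y)^m}{S(z)^m}\right|\le\exp\bigl(-\re y+(2m+1)\|g\|\,|y|\bigr)\le e^{1-|y|/2}.
\]
Therefore the operator
\[
(V_gu)(z)=\int_0^z\Pi_1(y)\,\frac{S(y)^{m+1}S(z-y)^m}{S(z)^m}\,u(z-y)\,dy
\]
has norm at most $C\|g\|$ on the bounded holomorphic functions on $\Omega_{3/4}$. For small $\|g\|$, the Neumann series defines
\[
Q=(I+V_g)^{-1}(1+\Pi_2),\qquad |Q-1|\le C\|g\|\le\tfrac12\quad\text{on }\Omega_{3/4}.
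\]
Set $N_g=-Q'/(mQ)$. Property (a) is clear from the construction.

The function $\widetilde U=S^mQ$ satisfies $\widetilde U+(PK)*\widetilde U=PM$. On $\Omega_{1/m}$ we thus have
\begin{align}
PJ_g&=(U-\widetilde U)+(PK)*(U-\widetilde U),\label{A}\\
g(mz)-g(z)-N_g(z)&=-\frac1m\,D\log\bigl(U/\widetilde U\bigr)(z).\label{B}
\end{align}
Convolution raises the order of a zero, so by \eqref{A} the functions $U-\widetilde U$ and $PJ_g$ have the same leading term at $0$. Under the hypothesis of (b), Lemma \ref{first} gives
\[
U(z)-\widetilde U(z)=-\frac{cm\chi(p)}{p+1}z^{p+1}+O(z^{p+2}).
\]
Since $U(0)=1$, property (b) follows from \eqref{B}. Taking $p=1$ shows also that $\widetilde U(0)=1$ and $N_g(0)=0$ for every $g$ in the ball.

Under the hypothesis of (c), equation \eqref{B} gives $U=\widetilde U$, and so $PJ_g=0$. This is a linear differential equation of order $a$, and $J_g=O(z^{a+2})$ by Lemma \ref{first}. Hence $J_g=0$.

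It remains to check that the map is holomorphic with values in $\mathcal X$. Cauchy's estimate for $Q-1$ and \eqref{dist} give $|N_g(z)|\le C\|g\|(1+|z|)^{-1/2}$ on $\Omega_{2/3}$. Together with $N_g(0)=0$ and the Schwarz lemma, this yields $\|N_g\|_{\mathcal X}\le C\|g\|$. For fixed $z$, the value $N_{g+\tau h}(z)$ is holomorphic in $\tau$, because the Neumann series converges uniformly. Cauchy's estimates in $\tau$ are uniform in $z$ after division by $\min(|z|,|z|^{-1/2})$. So $g\mapsto N_g\in\mathcal X$ is bounded and holomorphic along complex lines, and is therefore holomorphic.
\end{proof}

\begin{lemma}\label{compact}
Let $m\ge2$. The formula $(\Sigma u)(z)=\sum_{l\ge1}u(z/m^l)$ defines a compact linear operator $\Sigma:\mathcal X\to\mathcal B_1$.
\end{lemma}

\begin{proof}
Let $z\in\Omega_1$ and $\rho\ge1$. All the points $z/m^l$ lie in $\Omega_{1/2}$. The terms with $|z|/m^l\notin[1/\rho,\rho]$ are dominated by two geometric series, and there are at most $1+2\log_m\rho$ other terms. Hence
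\[
\|\Sigma u\|\le C\rho^{-1/2}\|u\|_{\mathcal X}+(1+2\log_m\rho)\sup\{|u(z)|:\ z\in\Omega_{1/2},\ |z|\le\rho\}.
\]
In particular, $\Sigma$ is bounded. By Montel's theorem, a bounded sequence in $\mathcal X$ has a subsequence that converges uniformly on bounded subsets of $\Omega_{1/2}$. Applying the inequality to differences shows that the image of this subsequence is a Cauchy sequence.
\end{proof}

\subsection{Proof of the main statement}

\begin{proof}[Proof of Theorem \ref{th1}]
Suppose first that neither (i) nor (ii) holds. Here we use the coefficient argument of \citet{AV} and \citet{ADMO}. Let $F\in\mathcal F$ be a solution, rescaled so that $f(0)=1$, and put $g=f/S-1$ near $0$. If $g$ had a first non-zero term $cz^p$, Lemmas \ref{zeros} and \ref{first} would give $J_g\ne0$. Hence $f(x)=e^{-x}$ near $0$, and by analyticity for all $x\geq0$.

Now suppose that (i) or (ii) holds. By Lemma \ref{zeros}, $m\ge2$, $\chi(q)=0$, and $\chi(p)\ne0$ for all integers $p>q$. On a ball around $0$ in $\mathcal B_1$, define the holomorphic map
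\[
\Phi(g)=g-\Sigma N_g .
\]
If $g(z)=cz^p+O(z^{p+1})$, then $N_g(z)=c(m^p-1-\chi(p))z^p+O(z^{p+1})$ by Lemma \ref{reduce}(b). Consequently,
\begin{equation}\label{Phi}
\Phi(g)(z)=\frac{c\,\chi(p)}{m^p-1}\,z^p+O(z^{p+1}).
\end{equation}
Replacing $g$ by $\tau g$ and differentiating at $\tau=0$ gives the same formula for $\Phi'(0)g$. Thus $\Phi'(0)$ maps $\mathcal B_{q+1}$ injectively into itself. By Lemma \ref{compact}, it is the identity minus a compact operator. The Fredholm alternative shows that it is invertible on $\mathcal B_{q+1}$.

The function $v(z)=z^qe^{-z}$ belongs to $\mathcal B_q$. Since $\chi(q)=0$, formula \eqref{Phi} shows that
\[
(c,h)\longmapsto\Phi(cv+h)
\]
maps a neighbourhood of the origin in $\mathbb C\times\mathcal B_{q+1}$ into $\mathcal B_{q+1}$. By the implicit function theorem, for each small $c$ there is a unique small $h_c\in\mathcal B_{q+1}$ such that $g_c=cv+h_c$ satisfies $\Phi(g_c)=0$. Moreover, $\|g_c\|\to0$ as $c\to0$.

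For real $c$, uniqueness and Lemma \ref{reduce}(a) show that $g_c$ is real on $[0,\infty)$. Take $c$ so small that $\|g_c\|\le1/2$. Then $1+g_c$ is the hazard rate of a probability distribution $F_c$, and it has the stated bounds and expansion. It is not constant if $c\ne0$.

The equation $g_c=\Sigma N_{g_c}$ implies $g_c(mz)-g_c(z)=N_{g_c}(z)$ on $\Omega_{1/m}$. By Lemma \ref{reduce}(c), $F_c$ satisfies \eqref{inteq} for all $x\ge0$, and is therefore a solution.

Finally, we show that $S=1-F_c$ is entire, by the continuation argument familiar from Poincar\'e's functional equation. Suppose that $S$ is holomorphic in the disc $|z|<\rho$. Then so are $PK$ and $PM$, which are polynomials in $S$ and its derivatives. The Volterra equation $u+(PK)*u=PM$ has a unique holomorphic solution in this disc, given by successive approximations. By \eqref{PJ}, it agrees with $S(mz)$ near $0$. Hence $S$ extends to $|z|<m\rho$. Since $m\ge2$, iteration shows that $S$ is entire, and so $F_c\in\mathcal F$.
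\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s3}

In this section
\[
a=k-j\ge0,\qquad m_i=n-k+i\le n,\qquad m=m_1\ge2 .
\]
We view solutions as fixed points of a monotone operator. The use of such operators in characterization problems goes back to \citet{KKM}. We prove a comparison principle, and then show that the sign of $\Delta$ decides whether $\lambda_0$ can be chosen independently of $\lambda_\infty$.

\subsection{Preliminaries}

We use Schauder's fixed point theorem and the following result.

\begin{lemma}[\citealp{Efron}]\label{efron}
Let $V_1,\dots,V_r$ be independent with log-concave densities, and let $\varphi$ be bounded, measurable and non-decreasing in each argument. Then $\E[\varphi(V_1,\dots,V_r)\mid V_1+\dots+V_r=t]$ is non-decreasing in $t$.
\end{lemma}

For a distribution function $F$ on $[0,\infty)$, write the left-hand side of \eqref{id} as
\[
W_F=Z_F+\frac{X_{01}}m,\qquad Z_F=X_{(a;n)}+\sum_{i=2}^j\frac{X_{0i}}{m_i}.
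\]
Since $k\ge2$, we have $a\ge1$ or $j\ge2$, so the sum defining $Z_F$ is not trivial. The distribution function of $X_{(k;n)}$ is $\beta(F)$, where $\beta(u)=\sum_{l=k}^n\binom nlu^l(1-u)^{n-l}$ is an increasing homeomorphism of $[0,1]$. Define
\[
TF(x)=\beta^{-1}\bigl(\PP(W_F\le x)\bigr).
\]
The solutions are exactly the fixed points of $T$. The operator commutes with changes of scale, fixes every exponential law, and is continuous for weak convergence. It is also monotone:
\begin{equation}\label{mono}
F\le G\ \text{ on }[0,nx]\quad\Longrightarrow\quad TF(x)\le TG(x).
\end{equation}
The event $X_{(k;n)}>x$ means that at least $m$ observations exceed $x$. Applying this to the parent $TF$ gives
\begin{equation}\label{tail}
\bigl(1-TF(x)\bigr)^m\le\PP(W_F>x)\le\binom nm\bigl(1-TF(x)\bigr)^m .
\end{equation}
We also note that $\PP(W_F>x)\ge S(mx)$.

\subsection{Auxiliary results}

\begin{lemma}\label{basic}
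A solution $F\in\mathcal R$ has $\lambda_\infty>0$ and is strictly increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{tail}, $S(mx)\le\binom nmS(x)^m$. With $b=(m-1)^{-1}\log\binom nm$, this reads
\[
\Lambda(mx)-b\ge m(\Lambda(x)-b).
\]
Iterating from a point where $\Lambda(x)>b$ gives $\lambda_\infty>0$.

Let $A$ be the support of $F$. By the definition of $\mathcal R$, it is unbounded and contains $0$ and arbitrarily small positive numbers. It is also the support of $X_{(k;n)}$, and hence of $W_F$.

If $j=1$, then $a\ge1$ and $A+A/m\subset A$, so $A$ is dense in $[0,\infty)$. If $j\ge2$, then $A$ is closed under division by $m$ and by $m+1$. Since $\log m/\log(m+1)$ is irrational, the gaps between the numbers $u\log m+v\log(m+1)$, with integers $u,v\ge0$, tend to zero at infinity. Dividing large elements of $A$ by $m^u(m+1)^v$ shows again that $A$ is dense. As $A$ is closed, $A=[0,\infty)$.
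\end{proof}

\begin{lemma}\label{comp}
Let $F,G\in\mathcal R$ be solutions.
\begin{enumerate}
\item[\rm(a)] If $F\ge G$ and $F(x)=G(x)$ for some $x>0$, then $F=G$.
\item[\rm(b)] If $\lambda_0(F)\ge\lambda_0(G)$ and $\lambda_\infty(F)\ge\lambda_\infty(G)$, then $F\ge G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Z_F$ is stochastically smaller than $Z_G$,
\[
0=\PP(W_F\le x)-\PP(W_G\le x)\ge\E\bigl[(F-G)(m(x-Z_G))\bigr].
\]
The function $F-G$ is continuous and non-negative, and $Z_G$ has support $[0,\infty)$ by Lemma \ref{basic}. Hence $F=G$ on $[0,mx]$. Now repeat the argument at $mx,m^2x,\dots$

(b) By Lemma \ref{basic}, the ratio $\Lambda_F^{-1}(t)/\Lambda_G^{-1}(t)$ is continuous on $(0,\infty)$, and its limits at both ends are at most $1$. Suppose that its supremum $c$ exceeds $1$. Then the supremum is attained. The solution $G_c(x)=G(x/c)$ therefore satisfies $F\ge G_c$, with equality at a positive point. By (a), $F=G_c$, which contradicts $\lambda_0(G_c)<\lambda_0(F)$. Thus $c\le1$, that is, $F\ge G$.
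\end{proof}

The next lemma explains the role of $\Delta$. For $\kappa\ge0$ and $u>0$, put
\[
\ell_\kappa(u)=\int_1^uv^{\kappa-1}\,dv .
\]
Thus $\ell_0(u)=\log u$, and $\ell_\kappa(u)=(u^\kappa-1)/\kappa$ for $\kappa>0$.

\begin{lemma}\label{test}
We have $\Delta\ne0$, and there is $\varepsilon>0$ with the following property. Let $x>0$, $0<s\le\varepsilon$, $0\le\kappa\le\varepsilon$ and $0<|\delta|\le\varepsilon$. Then there is a distribution function $G$ on $[0,\infty)$ with
\begin{equation}\label{G}
\Lambda_G(y)=s\,\frac yx\,\exp\bigl(\delta\,\ell_\kappa(y/x)\bigr),\qquad 0<y\le nx,
\end{equation}
and $TG(x)-G(x)$ is non-zero and has the sign of $\delta\Delta$.
\end{lemma}

\begin{proof}
The number $\Delta$ is the logarithm of an integer greater than $1$, minus a rational number. It is non-zero because $e$ is transcendental.

By scaling, take $x=1$. Let $\kappa,s\in[0,1]$ and $|\delta|\le1/(4n)$. On $(0,n]$ we have $|\ell_\kappa(u)|\le n|\log u|$. So the function \eqref{G} tends to $0$ at the origin, and for $s>0$ it is increasing. The corresponding density on $(0,n]$ is $s\varphi$, where
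\[
\varphi(u)=(1+\delta u^\kappa)\,e^{\delta\ell_\kappa(u)}\,e^{-\Lambda_G(u)} .
\]
For $u\in(0,\infty)^k$, let $u_*=\max(u_1,\dots,u_a)$, with $u_*=0$ if $a=0$. Then $\PP(W_G\le1)=s^kI(\delta,\kappa,s)$, where
\[
I(\delta,\kappa,s)=\binom na\int_{\{u_*+\sum_{i=1}^ju_{a+i}/m_i\le1\}}e^{-(n-a)\Lambda_G(u_*)}\prod_{i=1}^k\varphi(u_i)\,du .
\]
The domain of integration lies in $(0,n]^k$. The integrand and its derivative in $\delta$ are bounded by a constant multiple of $\prod u_i^{-1/2}$. Hence $\partial_\delta I$ is jointly continuous, including at $\kappa=0$ and $s=0$.

For $\kappa=s=0$ and $\alpha=1+\delta$, we have $\varphi(u)=\alpha u^{\alpha-1}$. Dirichlet's integral gives
\[
I(\delta,0,0)=\binom na\Bigl(\prod_{i=1}^jm_i\Bigr)^{\alpha}\,\frac{\Gamma(1+a\alpha)\,\Gamma(1+\alpha)^j}{\Gamma(1+k\alpha)} .
\]
Its logarithmic derivative at $\alpha=1$ is
\[
\sum_{i=1}^j\log m_i+aH_a+j-kH_k=\Delta .
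\]
Here we used $\Gamma'(1+l)/\Gamma(1+l)=H_l-\gamma$ and $(l+1)H_{l+1}-lH_l=H_l+1$. Therefore $\partial_\delta I$ has the sign of $\Delta$ near $(0,0,0)$.

The value $G(1)=1-e^{-s}$ does not depend on $\delta$, and $\delta=0$ corresponds to an exponential law. Thus $\beta(G(1))=s^kI(0,\kappa,s)$, and
\[
\beta(TG(1))-\beta(G(1))=s^k\bigl(I(\delta,\kappa,s)-I(0,\kappa,s)\bigr).
\]
The mean value theorem completes the proof.
\end{proof}

The last lemma provides compactness. It is related to the results of \citet{LT} on convolution and the dispersive order.

\begin{lemma}\label{lip}
If $F(0)=0$ and $\Lambda_F$ is $\mu$-Lipschitz, then the same holds for $TF$.
\end{lemma}

\begin{proof}
Clearly $TF(0)=0$. By scaling, let $\mu=1$. Put $h(t)=\inf\{x\geq0:\Lambda_F(x)\ge t\}$. Then $h(t)-t$ is non-negative and non-decreasing, and $h$ transforms $\mathcal E(1)$ into $F$.

Let $V_0,V_1,\dots,V_j$ be the summands on the left-hand side of \eqref{id} for the parent $\mathcal E(1)$, with $V_0$ omitted if $a=0$. They are independent and have log-concave densities. Their sum $\tau$ has distribution function $\Psi(t)=\beta(1-e^{-t})$, whose density is also log-concave. We have $W_F\overset d=\tau+Y$, where
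\[
Y=h(V_0)-V_0+\sum_{i=1}^j\frac{h(m_iV_i)-m_iV_i}{m_i}\ge0 .
\]
By Lemma \ref{efron}, the conditional $\xi$-quantile $y(t,\xi)$ of $Y$ given $\tau=t$ is non-decreasing in $t$. Hence
\[
t_\xi(x)=\sup\{t>0:\ t+y(t,\xi)\le x\}\qquad(\sup\emptyset=0)
\]
satisfies $t_\xi(x+d)\le t_\xi(x)+d$ for $d\ge0$. With $\xi$ uniform on $(0,1)$,
\[
\Psi(\Lambda_{TF}(x))=\PP(W_F\le x)=\E\,\Psi(t_\xi(x)).
\]
The function $L(u)=\Psi(\Psi^{-1}(u)+d)$ is concave, since its derivative at $u=\Psi(t)$ is $\Psi'(t+d)/\Psi'(t)$, which is non-increasing. By Jensen's inequality,
\[
\Psi(\Lambda_{TF}(x+d))\le\E\,L\bigl(\Psi(t_\xi(x))\bigr)\le L\bigl(\Psi(\Lambda_{TF}(x))\bigr)=\Psi(\Lambda_{TF}(x)+d).\qedhere
\]
\end{proof}

\subsection{Proof of the main statement}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemmas \ref{basic} and \ref{comp}(b), the map $F\mapsto(\lambda_0,\lambda_\infty)$ sends the solutions in $\mathcal R$ injectively into $(0,\infty)^2$. The exponential laws account for the diagonal. It remains to decide when a pair with $\lambda_0\ne\lambda_\infty$ occurs.

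Fix such a pair, and let $\sigma$ be the sign of $\lambda_\infty-\lambda_0$. For a distribution function $F$, write
\[
w_F(x)=\sigma\log\frac{\Lambda_F(x)}{\lambda_0x}.
\]
Let $\varepsilon$ be as in Lemma \ref{test}.

\medskip\noindent\emph{Part {\rm(a)}.}
Let $\Delta>0$, and suppose that a solution $F\in\mathcal R$ has the given limits. Comparison with $\mathcal E(\lambda_0)$ by Lemma \ref{comp} shows that $w_F>0$ on $(0,\infty)$, while $w_F(0+)=0$.

Choose $x_1>0$ with $\Lambda_F(x_1)\le\varepsilon$. For $0<\eta\le\varepsilon$, the function $w_F(y)-\eta\log y$ tends to $+\infty$ as $y\downarrow0$. It therefore attains its minimum over $(0,nx_1]$ at some point $x$. Since $w_F$ has a positive minimum on $[x_1,nx_1]$ and takes smaller values near $0$, we have $x<x_1$ when $\eta$ is small. Then
\[
w_F(y)\ge w_F(x)+\eta\log(y/x),\qquad 0<y\le nx .
\]
Let $G$ be given by \eqref{G} with $s=\Lambda_F(x)$, $\kappa=0$ and $\delta=\sigma\eta$. The last inequality says that $\sigma(F-G)\ge0$ on $[0,nx]$, and we have $F(x)=G(x)$. By \eqref{mono} and Lemma \ref{test},
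\[
0=\sigma\bigl(TF(x)-F(x)\bigr)\ge\sigma\bigl(TG(x)-G(x)\bigr)>0 .
\]
This contradiction proves (a).

\medskip\noindent\emph{Part {\rm(b)}.}
Let $\Delta<0$. We construct a compact convex $T$-invariant set whose members all have the given limits. Put
\[
\mu=\max(\lambda_0,\lambda_\infty),\qquad \theta=|\log(\lambda_\infty/\lambda_0)|,\qquad x_1=\varepsilon/\mu .
\]
Let $F_*$ have hazard rate $\lambda_0$ on $[0,x_1]$ and $\lambda_\infty$ on $(x_1,\infty)$. We choose the bounds below so that $F_*$ satisfies them.

\smallskip\noindent\emph{Step 1: a bound at the origin.}
Let $\zeta(t)=t$ for $0\le t\le1$, and $\zeta(t)=1+\log t$ for $t\ge1$. Put $\omega(x)=\zeta((x/x_0)^\varepsilon)$, with $x_0>0$ so small that $\omega(x_1)\ge\theta$. Since $\zeta$ is concave and differentiable, it lies below its tangents. This gives
\begin{equation}\label{tangent}
\omega(y)\le\omega(x)+\eta_x\,\ell_\varepsilon(y/x),\qquad \eta_x=\varepsilon\min\bigl(1,(x/x_0)^\varepsilon\bigr)\in(0,\varepsilon].
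\end{equation}
The function $F_*$ satisfies
\begin{equation}\label{K1}
0\le w_F(x)\le\min(\theta,\omega(x)),\qquad x>0 .
\end{equation}
We claim that $T$ preserves \eqref{K1}. The bounds $0\le w_F\le\theta$ place $F$ between two exponential distribution functions, so they are preserved by \eqref{mono}.

Now let $\omega(x)<\theta$. Then $x<x_1$, and $s=\lambda_0xe^{\sigma\omega(x)}\le\mu x\le\varepsilon$. Define $G$ by \eqref{G} with this $s$, with $\kappa=\varepsilon$ and with $\delta=\sigma\eta_x$. By \eqref{tangent} and \eqref{K1}, $\sigma(G-F)\ge0$ on $[0,nx]$. Since $\Delta<0$, Lemma \ref{test} and \eqref{mono} give
\[
\sigma\,TF(x)\le\sigma\,TG(x)<\sigma\,G(x).
\]
Thus $w_{TF}(x)<w_G(x)=\omega(x)$, which proves the claim.

\smallskip\noindent\emph{Step 2: a bound at infinity when $\lambda_\infty<\lambda_0$.}
Choose $c>0$ so small that $c^{m-1}\binom nm\le1$ and that $F_*$ satisfies
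\begin{equation}\label{K2}
S(x)\ge c\,e^{-\lambda_\infty x},\qquad x\ge0 .
\end{equation}
If $F$ satisfies \eqref{K2}, then by \eqref{tail},
\[
\bigl(1-TF(x)\bigr)^m\ge\binom nm^{-1}S(mx)\ge c^me^{-m\lambda_\infty x}.
\]
So $T$ preserves \eqref{K2}.

\smallskip\noindent\emph{Step 3: a bound at infinity when $\lambda_\infty>\lambda_0$.}
Choose $\lambda_0=\nu_0<\nu_1<\dots<\nu_r=\lambda_\infty$ with $m\nu_l<(m+1)\nu_{l-1}$ for $1\le l\le r$. We find constants $C_l\ge1$ such that the system
\begin{equation}\label{K3}
S(x)\le C_l\,e^{-\nu_lx},\qquad x\in\mathbb R,\quad l=0,\dots,r,
\end{equation}
is satisfied by $F_*$ and preserved by $T$. For $l=0$, take $C_0=1$ and use \eqref{mono}.

Suppose that $C_{l-1}$ has been chosen. Then every summand of $Z_F$ has a survival function bounded by a constant multiple of $e^{-(m+1)\nu_{l-1}x}$. Indeed, $m_i\ge m+1$ for $i\ge2$, and $\PP(X_{(a;n)}>x)\le\binom n{m+1}S(x)^{m+1}$ for $x\ge0$. It follows that
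\[
\E\,e^{m\nu_lZ_F}\le A_l<\infty,
\]
where $A_l$ depends on $C_{l-1}$ but not on $F$ or $C_l$. By \eqref{tail} and the $l$th inequality in \eqref{K3},
\[
\bigl(1-TF(x)\bigr)^m\le\E\,S(m(x-Z_F))\le C_lA_l\,e^{-m\nu_lx}.
\]
It suffices to take $C_l\geq1$ so large that $C_l^{m-1}\ge A_l$ and that $F_*$ satisfies the $l$th inequality.

\smallskip\noindent\emph{Step 4: the fixed point.}
Let $\mathcal K$ consist of the distribution functions with $F(0)=0$ that satisfy \eqref{K1}, the applicable one of \eqref{K2} and \eqref{K3}, and
\[
S(x+d)\ge e^{-\mu d}S(x),\qquad x,d\ge0 .
\]
The last condition says that $\Lambda_F$ is $\mu$-Lipschitz. By Steps 1--3 and Lemma \ref{lip}, $T$ maps $\mathcal K$ into itself, and $F_*\in\mathcal K$.

All the conditions are weak linear inequalities for the values of $S$, so $\mathcal K$ is convex and closed. Its members are $\mu$-Lipschitz and satisfy $S(x)\le e^{-\min(\lambda_0,\lambda_\infty)x}$. Hence $\mathcal K$ is compact in the supremum norm. Weak and uniform convergence coincide on $\mathcal K$, so $T$ is continuous there. Schauder's theorem gives a solution $F\in\mathcal K$.

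Its hazard rate is at most $\mu$. Since $\omega(0+)=0$, condition \eqref{K1} gives $\Lambda(x)/x\to\lambda_0$ as $x\downarrow0$. The bound $w_F\le\theta$, together with \eqref{K2} or \eqref{K3}, gives $\Lambda(x)=\lambda_\infty x+O(1)$. Thus $F\in\mathcal R$, and $F$ has all the stated properties.
\end{proof}

\section{Conclusion and outlook}\label{s4}

Identities such as \eqref{id} are used to build tests of exponentiality by comparing the U-empirical distribution functions of their two sides; see \citet{Nikitin}. The usual proof of consistency requires the two population distribution functions to differ under the alternative. Our results show when this requirement is met:
\begin{itemize}
\item for $j=1$ and $2\le k\le n$, it holds for all alternatives in $\mathcal F$ exactly when neither condition of Theorem \ref{th1} is satisfied;
\item for $2\le k<n$, it holds for all alternatives in $\mathcal R$ exactly when $\Delta>0$.
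\end{itemize}
It is therefore worth checking the sign of $\Delta$ before choosing an identity with $k<n$, even when a characterization in $\mathcal F$ is available.

Two questions are not answered here. The first concerns the class $\mathcal F$ when $2\le j<k<n$ and $\chi$ has a positive integer zero, as happens for $n=2k-j$. The construction of Section \ref{s2} covers one shift only. The second is the classification of solutions outside $\mathcal R$, in particular those with $\lambda_0=0$ or $\lambda_\infty=\infty$.

\end{document}
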